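\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE Safe Zeroth-Order Optimization With Unknown Constants:\\ The Optimal Number of Infeasible Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Safe zeroth-order methods keep their samples feasible by relying on known Lipschitz and smoothness constants, which are rarely available. This paper determines how many infeasible samples are needed when these constants are bounded by an unknown number $M$. For non-convex problems in dimension $d$, we give a method that finds an $\eta$-stationary point with $O(dM/\eta^2)$ exact samples. At most $\log_2\log_2(M/\eta)$ of its samples are infeasible, whatever the dimension and the number $m$ of constraints. The previous bound was of order $m\log M$. We then identify the optimal number of infeasible samples up to an additive constant, for this sample budget and all larger ones, with a lower bound that covers randomized algorithms. Two further pairs of matching bounds show where the double logarithm ends. Under noise of level $\sigma$, the optimal number for polynomial budgets is $\Theta(\sigma^2\eta^{-2}\log M)$. For global optimization over the safely reachable set, at the sample cost of a grid search, it is $\Theta(\log M)$ even without noise.
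\end{abstract}

\section{Introduction}
Tuning a controller, dispatching generators and adjusting a production process are optimization tasks in which every function evaluation is an experiment. An experiment that violates a constraint can damage the plant. Safe zeroth-order methods are designed to avoid such experiments while using only measured values of the objective and the constraints.

These methods form two families. Global methods, such as SafeOpt \cite{sui} and the method of \cite{vinod}, enlarge a certified feasible set and search all of it. Local methods follow one descent path and scale better with the dimension. They include the log-barrier method LB-SGD \cite{lbsgd}, the primal-dual method of \cite{safepd}, and the methods SZO-QQ and SZO-LP of Guo et al.\ \cite{qq,lp}. In both families, the safety proof needs a known bound on the regularity of the constraints.

Such a bound is hard to obtain for a system that has no model. Fiedler et al.\ \cite{fiedler} discuss this difficulty for safe Bayesian optimization, and Tokmak et al.\ \cite{tokmak} estimate the missing bound from data under additional statistical assumptions. When safety is not required, unknown constants are handled by backtracking \cite{armijo} or by gradually enlarging the function class \cite{berkenkamp}. Guo et al.\ \cite[Remark~3]{qq} use the same idea for safe optimization. They multiply the guessed constants by a fixed factor after each infeasible sample. With $m$ constraints and constants underestimated by a factor $R$, their bound on the number of infeasible samples is of order $m(1+\log R)$. They also report that a large initial guess slows the method down \cite[Section~6.1.3]{qq}. The user thus has to trade failed experiments against running time. To our knowledge, no lower bound for this trade-off was known.

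\textit{Contributions:} We determine the trade-off. Let $M$ be the unknown bound on the constants.
\begin{enumerate}
\item[(a)] We give a method that needs no valid constant, uses $O(dM/\eta^2)$ exact samples, and takes at most $\log_2\log_2(M/\eta)$ \textbf{infeasible samples} (Theorem~\ref{thm:upper}).
\item[(b)] We prove that its number of infeasible samples is \textbf{optimal up to an additive constant}, for this budget and for all larger ones (Theorem~\ref{thm:lower}). We also show that complete safety under a conservative bound $\overline M$ costs an additive term proportional to $\sqrt{\overline M}$, and no less (Corollary~\ref{cor}).
\item[(c)] We show that the optimal number becomes logarithmic in $M$ under \textbf{measurement noise} (Theorem~\ref{thm:noise}) and for \textbf{global} optimization (Theorem~\ref{thm:global}). Multiplying the guess by a fixed factor is therefore optimal for global methods and exponentially suboptimal for local ones.
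\end{enumerate}

Several ingredients have precedents. The search direction is that of Topkis and Veinott \cite{tv}, and SZO-LP \cite{lp} also uses tightened constraints to stay away from the boundary. Squaring a parameter after each overshoot appears in the posted-price algorithm of Kleinberg and Leighton \cite{kl}, who obtain a double logarithm for a one-dimensional search. Hidden planar paths are used for lower bounds by Vavasis \cite{vavasis}. The logarithm under noise has the same origin as the delay in change-point detection \cite{lorden}.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, $x^{(j)}$ for the coordinates of $x$, and $\mathbb Z_i^j=\{i,\dots,j\}$. The symbol $O(\cdot)$ hides absolute constants unless stated otherwise, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Problem Formulation}
Given a tolerance $\eta>0$, consider
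\begin{equation}\label{eq:prob}
\min_{x\in\mathbb R^d} f_0(x)\quad\text{subject to}\quad x\in\Omega:=\{x: f_i(x)\le0,\ i\in\mathbb Z_1^m\},
\end{equation}
where $m\ge1$. A \emph{sample} at $x$ returns $f_i(x)+\xi_i$ for all $i\in\mathbb Z_0^m$. It is \emph{infeasible} if $x\notin\Omega$. Conditionally on the past, the noise satisfies $\mathbb E\,e^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$, with $\sigma$ known. The case $\sigma=0$ is the setting of \cite{qq}.

\begin{assumption}\label{a1}
For $i\in\mathbb Z_0^m$, the function $f_i$ is differentiable, and both $f_i$ and $\nabla f_i$ are $M$-Lipschitz. The number $M$ is unknown.
\end{assumption}
\begin{assumption}\label{a2}
A point $x_0$ with $f_i(x_0)\le-\eta$ for $i\in\mathbb Z_1^m$ is given.
\end{assumption}
\begin{assumption}\label{a3}
We have $f_0(x_0)-\inf_\Omega f_0\le\Delta$, where $\Delta\ge\eta$.
\end{assumption}
Any strictly feasible point satisfies Assumption~\ref{a2} for small $\eta$. Our method does not use $\Delta$. We denote by $\mathcal F(M)$ the class of problems that satisfy these assumptions.

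Let $\Sigma=\{\lambda\in\mathbb R^{m+1}_{\ge0}:\sum_{i=0}^m\lambda_i=1\}$ and define the Fritz John residual
\[
R(x,\lambda)=\Big\|\sum_{i=0}^m\lambda_i\nabla f_i(x)\Big\|-\sum_{i=1}^m\lambda_if_i(x).
\]
By the minimax theorem,
\begin{equation}\label{eq:theta}
\theta(x):=\min_{\lambda\in\Sigma}R(x,\lambda)
=\max_{\|u\|\le1}\min\Big\{-\nabla f_0(x)^\top u,\ \min_{i\ge1}\big(-f_i(x)-\nabla f_i(x)^\top u\big)\Big\}.
\end{equation}
\begin{definition}
A point $x\in\Omega$ is $\eta$-stationary if $\theta(x)\le\eta$.
\end{definition}

\begin{remark}\label{rmk:kkt}
In \cite{qq}, a pair $(x,\mu)\in\Omega\times\mathbb R^m_{\ge0}$ is called $\eta$-KKT if $\|\nabla f_0(x)+\sum_i\mu_i\nabla f_i(x)\|\le\eta$ and $|\mu_if_i(x)|\le\eta$ for all $i$. If $x\in\Omega$, $R(x,\lambda)\le\eta$ and $\lambda_0>0$, then $\mu_i=\lambda_i/\lambda_0$ gives an $(\eta/\lambda_0)$-KKT pair.

Suppose that $\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ is compact and that the Mangasarian--Fromovitz constraint qualification holds on it. Then $R\ge\kappa>0$ on this set whenever $\lambda_0=0$. So $R(x,\lambda)\le\eta$ implies $(1-\lambda_0)\kappa\le\eta+\lambda_0M$, and $\lambda_0\ge\kappa/(2\kappa+2M)$ for $\eta\le\kappa/2$. Our method, whose iterates stay in this set, then returns $(2+2M/\kappa)\eta$-KKT pairs. Conversely, when $m=1$, the primal part of an $\eta$-KKT pair is $2\eta$-stationary.
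\end{remark}

Without any bound on $M$, finitely many values cannot certify a gradient. We therefore let an algorithm run indefinitely and recommend one of its sampled points from time to time. We measure it by three quantities:
\begin{itemize}
\item $V$, the number of infeasible samples in the entire run;
\item $N$, the number of samples after which the latest recommendation is always $\eta$-stationary;
\item $N'$, the index of the first sample at a $2\eta$-stationary point.
\end{itemize}
Note that $N'\le N$. Upper bounds are stated for $N$. Lower bounds only assume a bound on $N'$ and use $m=1$, so they also apply to methods that seek $\eta$-KKT pairs.

\section{Zeroth-Order Algorithm With Unknown Constants}
The method keeps a guess $G$ of $M$, takes steps of length about $\eta/G$, and maintains a slack $\eta/2$ in every constraint. It traverses each step in $n$ equal parts and compares the measurements with a linear model. To consume the whole slack between two consecutive points, a constraint must have curvature of order at least $n^2G^2/\eta$. An infeasible sample thus proves that the guess can be squared without exceeding $M$. Milder discrepancies are noticed at feasible points, and they only double the guess.

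\subsection{Monitored moves}
Fix $\delta\in(0,1)$. We use two routines.

\textbf{Measuring a point.} $\textsc{Measure}(z,\epsilon)$ samples $z$ repeatedly. Suppose that this is its $c$-th call. After $q$ samples, let $\bar f_i$ be the empirical means and let
\[
r_{c,q}=\sigma\sqrt{\frac2q\ln\frac{8(m+1)c^2q^2}{\delta}}.
\]
If $\bar f_i-r_{c,q}>-\eta/16$ for some $i\ge1$, the routine stops and raises an \emph{alarm}. Otherwise, if $r_{c,q}\le\epsilon$, it returns $(\bar f_0,\dots,\bar f_m)$.

Let $\mathcal E$ be the event that $|\bar f_i-f_i(z)|\le r_{c,q}$ for all $i$, $c$ and $q$. The Azuma--Hoeffding inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\delta$. If $\sigma=0$, then $\mathcal E$ always holds and each call takes one sample.

\textbf{Moving to a new point.} $\textsc{Walk}(x,y,J,\varphi,\epsilon)$ receives affine models $\varphi_i$ of the constraints. For $j=1,\dots,J$, it calls $\textsc{Measure}(z_j,\eta/64)$ at $z_j=x+(j/J)(y-x)$. If a returned value differs from $\varphi_i(z_j)$ by more than $\eta/16$ for some $i\ge1$, it stops and raises a \emph{warning}. If all $J$ points pass, it returns $\textsc{Measure}(y,\epsilon)$.

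\begin{lemma}\label{lem:walk}
Let $\|y-x\|/J\le h\le1$. For $i\ge1$, suppose that $|\varphi_i(x)-f_i(x)|\le\eta/64$ and that $\varphi_i\le-31\eta/64$ on the segment $[x,y]$. On $\mathcal E$, every point $z$ sampled by \textsc{Walk} satisfies the following for $i\ge1$:
\begin{enumerate}
\item $f_i(z)\le-\eta/4+Mh$, if $\varphi_i$ is constant;
\item $f_i(z)\le-\eta/4+Mh^2$, if $\|\nabla\varphi_i-\nabla f_i(x)\|\le Mh/2+\eta/32$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:walk}.

\subsection{The proposed algorithm}
The user chooses an initial guess $M_0\ge2\eta$ and a nondecreasing function $n(\cdot)$ with positive integer values. This function sets the sample budget, and the default is $n\equiv d$. Define
\begin{equation}\label{eq:Phi}
\Phi(G)=\frac{n(G)^2G^2}{\eta},\qquad M_{j+1}=\Phi(M_j),\qquad k(M)=\#\{j\ge1:M_j<M\}.
\end{equation}
The map $\Phi$ is increasing, and $\Phi(G)\ge2G$ for $G\ge M_0$. For a guess $G$, set
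\begin{equation}\label{eq:par}
\begin{gathered}
t=\frac{\eta}{64G},\qquad h=\frac{t}{n(G)},\qquad h'=\frac{\eta}{16\Phi(G)},\\
\nu=\begin{cases}\min\{h,h'\}/\sqrt d,&\sigma=0,\\ h/\sqrt d,&\sigma>0,\end{cases}
\qquad \epsilon=\frac{\eta\nu}{64\sqrt d}.
\end{gathered}
\end{equation}

\begin{algorithm}[htbp]
\caption{Zeroth-order method with squared guesses}\label{alg}
\textbf{Input:} $x_0$, $\eta$, $M_0$, $n(\cdot)$, $\sigma$, $\delta$
\begin{algorithmic}[1]
\State $x\gets x_0$, $G\gets M_0$
\Loop
\State Compute \eqref{eq:par} and set $v\gets\textsc{Measure}(x,\epsilon)$
\State $v^j\gets\textsc{Walk}(x,x+\nu e_j,\lceil\nu/h'\rceil,\varphi,\epsilon)$ for $j\in\mathbb Z_1^d$, with $\varphi_i\equiv v_i$
\State $g_i\gets\nu^{-1}\sum_{j=1}^d(v_i^j-v_i)e_j$ for $i\in\mathbb Z_0^m$
\State Solve \eqref{eq:theta} with $(v_i,g_i)$ in place of $(f_i(x),\nabla f_i(x))$, obtaining $\hat\theta$, $\lambda$, $u$
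\If{$\hat\theta\le7\eta/8$}
\State Recommend $x$, with multipliers $\lambda$, and set $G\gets2G$
\Else
\State $v'\gets\textsc{Walk}(x,x+tu,n(G),\varphi,\epsilon)$, with $\varphi_i(z)=v_i+g_i^\top(z-x)$
\State If \eqref{eq:accept} holds, set $x\gets x+tu$; otherwise set $G\gets2G$
\EndIf
\EndLoop
\end{algorithmic}
A warning ends the iteration and sets $G\gets2G$. An alarm ends it and sets $G\gets\Phi(G)$.
\end{algorithm}

\textbf{Estimating gradients} (Lines 4--5). We use forward differences, as in \cite{qq}. On $\mathcal E$, each coordinate has error at most $M\nu/2+2\epsilon/\nu$. Hence, whether or not the guess is valid,
\begin{equation}\label{eq:grad}
\|g_i-\nabla f_i(x)\|\le Mh/2+\eta/32.
\end{equation}

\textbf{Taking a step} (Lines 6--11). Line 6 is a convex problem with linear constraints and one norm constraint. The step is accepted if
\begin{equation}\label{eq:accept}
v_0'\le v_0-3t\eta/4\quad\text{and}\quad v_i'\le-\eta/2-\epsilon\ \text{ for } i\in\mathbb Z_1^m.
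\end{equation}

\section{Properties of the iterates and output}
The following proposition, proved in Appendix~\ref{app:prop}, describes one iteration. Its first two points hold however wrong the guess is.

\begin{proposition}\label{prop}
On $\mathcal E$, every iteration of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item The iterate satisfies $f_i(x)\le-\eta/2$ for $i\ge1$. An accepted step decreases $f_0$ by at least $\eta^2/(128G)$.
\item Every sampled point $z$ satisfies
\begin{equation}\label{eq:key}
\max_{i\ge1}f_i(z)\le-\frac\eta4+\frac{\eta M}{16\,\Phi(G)}.
\end{equation}
An alarm implies $\Phi(G)<M$. A call of \textsc{Measure} at an infeasible point raises an alarm, at the latest when $r_{c,q}\le\eta/32$.
\item If $G\ge M/2$, the iteration ends with an accepted step or with a recommendation satisfying $R(x,\lambda)\le\eta$.
\end{enumerate}
\end{proposition}

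\section{Complexity analysis}
Since the classes $\mathcal F(M)$ increase with $M$, we take $M\ge M_0$ in the theorems below.

\subsection{Exact measurements}
\begin{theorem}\label{thm:upper}
Let $\sigma=0$. On every problem in $\mathcal F(M)$, Algorithm~\ref{alg} satisfies
\[
N\le400\,\big(d+n(M)\big)\frac{M\Delta}{\eta^2}\qquad\text{and}\qquad V\le k(M)\le\log_2\log_2\frac M\eta .
\]
No sample violates a constraint by more than $M\eta^2/(4n(M_0)M_0)^2$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. For $n\equiv d$, the bound on $N$ has the order of the lower bound for unconstrained smooth problems in high dimension \cite{xia}. The next result, proved in Appendices~\ref{app:stair} and~\ref{app:lower}, shows that the bound on $V$ is optimal.

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there is a constant $c$, depending only on $C$, with the following property. Let $d\ge2$ and $\sigma=0$. Suppose that a randomized algorithm satisfies
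\[
\mathbb E\,N'\le C\,n(M)\frac{M\Delta}{\eta^2}\quad\text{on }\mathcal F(M),\text{ for all }M\ge M_0.
\]
Then, for every $M\ge M_0$, there is a problem in $\mathcal F(M)$ on which
\[
\mathbb E\,V\ge k(M)-c.
\]
This problem has a known linear objective and one constraint. The bound also holds if samples return gradients.
\end{theorem}

For every nondecreasing $n(\cdot)\ge d$, the two theorems agree up to an additive constant that is independent of $M$, $M_0$, $\eta$, $\Delta$, $d$ and $n$. When $n$ is constant, $n^2M_j/\eta$ is squared at each step of \eqref{eq:Phi}. The optimal number of infeasible samples is then
\begin{equation}\label{eq:formula}
\log_2\frac{\ln(n^2M/\eta)}{\ln(n^2M_0/\eta)}\ \pm\ O(1).
\end{equation}
With the other parameters fixed, a budget of order $M^p$, $p\ge1$, gives $\log_{2p}\ln M$ up to a bounded term. An exponential budget gives the iterated logarithm $\log^*M$. No budget that is a function of $M$ makes the number bounded.

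The same arguments quantify the cost of a bound that is valid but conservative.
\begin{corollary}\label{cor}
Let $\sigma=0$, and suppose that a bound $\overline M\ge M\ge2\eta$ is known. Run Algorithm~\ref{alg} with $n\equiv d$ and $M_0=\max\{2\eta,\sqrt{\eta\overline M}/d\}$. Then all samples are feasible, and the first recommendation is $\eta$-stationary. It is made within
\[
O\Big(\frac{dM\Delta}{\eta^2}+\frac{\Delta\sqrt{\overline M}}{\eta^{3/2}}\Big)
\]
samples. Conversely, let $d\ge2$ and $\overline M\ge2^{28}\eta$. Any algorithm with $\mathbb P(V=0)\ge1/2$ on every problem in $\mathcal F(\overline M)$ has $\mathbb E\,N'=\Omega(\Delta\sqrt{\overline M}/\eta^{3/2})$ on a problem in $\mathcal F(2^{26}\eta)$.
\end{corollary}

\subsection{Noisy measurements}
Under noise, an infeasible point has to be sampled several times before it is recognized. A long run must also avoid false alarms, which lengthens this delay. The following theorem, proved in Appendix~\ref{app:noise}, shows that the resulting cost is unavoidable.

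\begin{theorem}\label{thm:noise}
Let $\sigma>0$.
\begin{enumerate}
\item Run Algorithm~\ref{alg} with $n\equiv1$, and let $\Lambda=\ln\big(e\,md\,(\Delta/\eta)(1+\sigma/\eta)/\delta\big)$. On every problem in $\mathcal F(M)$, with probability at least $1-\delta$,
\[
N=\widetilde O\Big(\frac{dM^2\Delta}{\eta^3}+\frac{d^3\sigma^2M^3\Delta}{\eta^6}\Big),\qquad
V\le k(M)+O\Big(\frac{\sigma^2}{\eta^2}\Big[\ln\frac M\eta+k(M)\Lambda\Big]\Big),
\]
and $V=0$ if $M\le M_0^2/\eta$.
\item Let the noise variables be independent $\mathcal N(0,\sigma^2)$, and fix $p\ge1$. Suppose that a randomized algorithm has $\mathbb P(N'\le M^p)\ge3/4$ on $\mathcal F(M)$ for all large $M$. Then, for all large $M$, there is a problem in $\mathcal F(M)$ on which
\[
\mathbb P\Big(V\ge\frac{\sigma^2\ln M}{4096\,p\,\eta^2}\Big)\ge\frac23 .
\]
\end{enumerate}
\end{theorem}
Since $k(M)=o(\ln M)$, the optimal number is $\Theta(\sigma^2\eta^{-2}\ln M)$ as $M\to\infty$, for each fixed $p\ge4$.

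\subsection{Global optimization}
We now take the benchmark of the global methods and drop Assumption~\ref{a3}. Let $x_0\in[0,1]^d$, and let $\Omega_\eta$ be the connected component of $x_0$ in $\{x\in[0,1]^d:f_i(x)\le-\eta,\ i\in\mathbb Z_1^m\}$. Call $x\in\Omega$ \emph{$\eta$-optimal} if $f_0(x)\le\min_{\Omega_\eta}f_0+\eta$. In this subsection, both $N$ and $N'$ refer to $\eta$-optimal points. The reference budget is $(M/\eta)^{d/2}$, the size of a grid on which linear models are $\eta$-accurate.

\begin{theorem}\label{thm:global}
Let $\sigma=0$ and $d\ge2$, and let $n\ge1$ be an integer.
\begin{enumerate}
\item There are an algorithm and a constant $C_d$, depending only on $d$, such that for all $M\ge M_0$ and all problems in $\mathcal F(M)$,
\[
N\le C_d\,n\,(M/\eta)^{d/2},\qquad V\le\frac{\ln(M/M_0)}{2\ln(2n)}.
\]
\item Suppose that a randomized algorithm has $\mathbb E\,N'\le Cn(M/\eta)^{d/2}$ on $\mathcal F(M)$ for all $M\ge M_0$, where $C\ge1$. Then, for every $M\ge M_0$, some problem in $\mathcal F(M)$ has
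\[
\mathbb E\,V\ge c_1\frac{\ln(M/M_0)}{\ln(2n)}-c_2,
\]
where $c_1,c_2>0$ depend only on $C$ and $d$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:global}.

\textbf{Discussion:} The difference between Theorems~\ref{thm:upper} and~\ref{thm:global} comes from the distance traveled. The descent path of a local method has length $O(\Delta/\eta)$ for every $M$, so a larger budget buys a denser sampling of the same length. A global method has to visit more places as $M$ grows, and this uses up the larger budget.

As an illustration, take $d=11$, as in the power flow example of \cite{qq}, with $n\equiv d$, $\eta=10^{-2}$ and $M_0=1$. Then $M_1>10^4$ and $M_2>10^{12}$. With exact measurements, underestimating $M$ by four orders of magnitude causes no infeasible sample, and underestimating it by twelve causes at most one. If a valid bound $\overline M$ is known, the iteration bound of \cite[Theorem~4]{qq} grows at least linearly in $\overline M$. In Corollary~\ref{cor}, $\overline M$ enters through a square root, in a term of lower order in $1/\eta$.

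\section{Conclusions}
Without known constants, infeasible samples cannot be avoided. For local optimization with exact measurements, their optimal number is $k(M)$ up to an additive constant, which is doubly logarithmic at the standard sample budget. Noise and global optimality each raise it to a single logarithm. Some questions remain open. Theorem~\ref{thm:lower} uses a non-convex constraint and does not settle the convex case. The constant factors in Theorems~\ref{thm:noise} and~\ref{thm:global} are not matched, and we have not optimized the power of $d$ under noise. The method has not been tested numerically.

\vspace{.5cm}
\noindent\textbf{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:walk}}\label{app:walk}
Let $z_0=x$ and $\psi_j=f_i(z_j)-\varphi_i(z_j)$. If $z_j$ is sampled, all earlier points have passed the test, so $|\psi_l|\le\eta/16+\eta/64=5\eta/64$ for $l<j$.

In Point 1, the Lipschitz bound gives $\psi_j\le\psi_{j-1}+Mh\le5\eta/64+Mh$.

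In Point 2 with $j\ge2$, the second difference of $f_i$ is at most $Mh^2$ and that of $\varphi_i$ is zero. Hence
\[
\psi_j\le2\psi_{j-1}-\psi_{j-2}+Mh^2\le15\eta/64+Mh^2.
\]
For $j=1$, Taylor's theorem gives $\psi_1\le\eta/64+h(Mh/2+\eta/32)+Mh^2/2\le3\eta/64+Mh^2$.

Adding $\varphi_i(z_j)\le-31\eta/64$ proves both points. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop}}\label{app:prop}
We use $\nu\le h\le t\le1/128$ and $\epsilon\le t\eta/64$.

\textbf{Proof of Point 1.} The slack bound holds at $x_0$, and the second condition in \eqref{eq:accept} preserves it. The first condition gives a true decrease of at least $3t\eta/4-2\epsilon\ge t\eta/2=\eta^2/(128G)$.

\textbf{Proof of Point 2.} By Point 1, \eqref{eq:key} holds at $x$, and $v_i\le-31\eta/64$ for $i\ge1$. In Line 4, Point 1 of Lemma~\ref{lem:walk} applies with spacing $h'$ and gives \eqref{eq:key}. In Line 10 we have
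\begin{equation}\label{eq:dir}
g_0^\top u\le-7\eta/8,\qquad v_i+g_i^\top u\le-7\eta/8\quad(i\ge1).
\end{equation}
Thus $\varphi_i(x+\tau u)=(1-\tau)v_i+\tau(v_i+g_i^\top u)\le-31\eta/64$ for $\tau\in[0,t]$. By \eqref{eq:grad}, Point 2 of Lemma~\ref{lem:walk} applies. It gives \eqref{eq:key} because $h^2=\eta/(4096\,\Phi(G))$.

An alarm at $z$ implies $f_i(z)>-\eta/16$ for some $i\ge1$, so \eqref{eq:key} yields $M>3\Phi(G)$. If $f_i(z)>0$ and $r_{c,q}\le\eta/32$, then $\bar f_i-r_{c,q}>-\eta/16$ and the alarm is raised. Every requested accuracy is below $\eta/32$, so the call cannot return first.

\textbf{Proof of Point 3.} Since $M\le2G\le\Phi(G)$, there is no alarm. Also $Mt\le\eta/32$. The discrepancies tested in Line 4 are at most $\eta/64+M\nu+\epsilon\le\eta/16$, so that line raises no warning. By \eqref{eq:grad}, the gradient errors are at most $3\eta/64$. A recommendation therefore has $R(x,\lambda)\le7\eta/8+3\eta/64+\epsilon\le\eta$.

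Suppose that no recommendation is made. For $\tau\in[0,t]$ and $i\ge0$,
\[
|f_i(x+\tau u)-f_i(x)-\tau g_i^\top u|\le3\tau\eta/64+M\tau^2/2\le\tau\eta/16 .
\]
The discrepancies in Line 10 are then at most $\eta/64+\epsilon+t\eta/16<\eta/16$. By \eqref{eq:dir}, $f_0(x+tu)\le f_0(x)-13t\eta/16$, and for $i\ge1$,
\[
f_i(x+tu)\le(1-t)f_i(x)+t\epsilon-13t\eta/16\le-\eta/2-t\eta/4 .
\]
Since $2\epsilon\le t\eta/32$, condition \eqref{eq:accept} holds. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first record three facts that hold on $\mathcal E$ for every $\sigma\ge0$.

(i) \emph{There are at most $k(M)$ alarms.} The guess never decreases and $\Phi$ is increasing, so $G\ge M_j$ just after the $j$-th alarm. At that time $G<M$, by Point 2 of Proposition~\ref{prop}.

(ii) \emph{For $\bar G\ge M_0$, at most $129\bar G\Delta/\eta^2$ iterations start with $G\le\bar G$.} At most $128\bar G\Delta/\eta^2$ of them accept a step, by Point 1. Each of the others at least doubles $G$, so their number is at most $1+\log_2(\bar G/M_0)\le\bar G/\eta\le\bar G\Delta/\eta^2$.

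(iii) \emph{The first $N$ samples are taken with $G\le M$.} An update from a guess below $M/2$ gives a guess below $M$. So the first guess that is at least $M/2$ is at most $M$. By Point 3, this guess does not change until a recommendation is made, and (ii) shows that one is made. This recommendation and all later ones are $\eta$-stationary, again by Point 3.

Now let $\sigma=0$. Every infeasible sample raises its own alarm, so $V\le k(M)$. Since $M_j/\eta\ge2^{2^j}$, we have $k(M)\le\log_2\log_2(M/\eta)$. An iteration takes at most $2d+n(G)+2\le3(d+n(G))$ samples, so (ii) and (iii) give the bound on $N$. The last claim follows from \eqref{eq:key}. \hfill$\blacksquare$

\section{Preliminary results towards the proof of Theorem \ref{thm:lower}}\label{app:stair}
We construct problems whose feasible set is a staircase of narrowing corridors with randomly placed turns. The functions depend only on the first two coordinates, and $x_0=0$.

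Let $S(s)=3s^2-2s^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right. Then $S$ is continuously differentiable, $1-S(s)=S(1-s)$, and
\begin{equation}\label{eq:S}
6S(1-S)\le S'\le3/2,\qquad |S''|\le6\ \text{ almost everywhere}.
\end{equation}
For the first inequality, note that on $[0,1]$ we have $S(1-S)\le4s^2(1-s)^2\le s(1-s)=S'/6$.

Fix positive widths $w_0=w_1\ge w_2\ge\cdots$ with $w_j\le2^{-j-8}$. Let $\ell_j=2^{-j}\Delta/(32\eta)$, so that $\ell_j\ge4w_{j-1}$. Draw $a_j$ independently and uniformly from $[\ell_j,2\ell_j]$, and put
\[
p_0=-w_0,\qquad p_1=0,\qquad p_{j+1}=p_{j-1}+a_j\quad(j\ge1).
\]
In this appendix, $z_j$ denotes the coordinate $x^{(1)}$ for odd $j$ and $x^{(2)}$ for even $j$. Corridor $j$ runs along $z_j$, inside the strip
\[
H_j=\{x:\ p_j-2w_j\le z_{j+1}\le p_j+w_j\}.
\]
Parallel strips are disjoint and ordered by their index, because $p_{j-1}+w_{j-1}<p_{j+1}-2w_{j+1}$. Define
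\[
I_j=S\Big(\frac{z_{j+1}-p_j}{w_j}+2\Big),\qquad
U_j=S\Big(\frac{z_{j+1}-p_j}{w_j}\Big),\qquad
E_j=S\Big(\frac{z_j-p_{j-1}-3\ell_j}{w_j}\Big).
\]
The cross-section of corridor $j$ is $I_j-U_j$, and $E_j$ closes it if it is the last one. For $k\ge1$, let
\begin{equation}\label{eq:chi}
\chi_k=\sum_{j=1}^{k-1}(I_j-U_j)(U_{j-1}-U_{j+1})+(I_k-U_k)(U_{k-1}-E_k).
\end{equation}
Problem $\mathsf P_k$ is given by
\[
f_0(x)=-8\eta\,(x^{(1)}+x^{(2)}),\qquad f_1(x)=8\eta\,(1-2\chi_k(x)).
\]
It depends only on $a_1,\dots,a_{k-1}$.

\begin{lemma}\label{lem:geom}
Problem $\mathsf P_k$ belongs to $\mathcal F(200\eta/w_k^2)$. All its $2\eta$-stationary points lie in $H_k\cap\{z_k\ge p_{k-1}+3\ell_k\}$.
\end{lemma}
\textbf{Proof.} For $j<k$, the $j$-th term of \eqref{eq:chi} is supported on
\[
Q_j=H_j\cap\{p_{j-1}\le z_j\le p_{j+1}+w_{j+1}\}.
\]
The support $Q_k$ of the last term has the same form, with upper end $p_{k-1}+3\ell_k+w_k$. By the ordering of the strips, $Q_j$ meets only $Q_{j-1}$ and $Q_{j+1}$.

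Take a point in $\bigcup_jQ_j$, and let $j$ be the least index with $x\in Q_j$. If $j\ge2$, then $z_j>p_{j-1}+w_{j-1}$, since otherwise $x\in Q_{j-1}$. So $U_{j-1}=1$, unless $j=1$ and $z_1<0$. When $U_{j-1}=1$ and $j<k$, we have
\[
\chi_k=(I_j-U_j)(1-U_{j+1})+(I_{j+1}-U_{j+1})U_j .
\]
This leaves four cases, of which the first applicable one is used:
\[
\chi_k=\begin{cases}
(I_1-U_1)U_0,& j=1,\ z_1<0,\\
(I_k-U_k)(1-E_k),& j=k,\\
I_j(1-U_{j+1}),& z_{j+1}\le p_j\ \text{ or }\ z_j\ge p_{j+1},\\
1-U_j(1-I_{j+1}),&\text{otherwise}.
\end{cases}
\]
Locally, $I_j-U_j$ equals $I_j$ or $1-U_j$. Hence the $C^1$ function $\chi_k$ is piecewise of the form $AB$ or $1-AB$. Here $A$ and $B$ are shifted and possibly reflected copies of $S$ in different coordinates, with widths in $[w_k,w_1]$.

By \eqref{eq:S}, $\|\nabla f_1\|\le34\eta/w_k$, and $\|\nabla^2f_1\|\le16\eta(6+9/4)/w_k^2$ almost everywhere. This gives Assumption~\ref{a1}. Assumption~\ref{a2} holds because $\chi_k(0)=1$. On each $Q_j$ we have $x^{(1)}+x^{(2)}\le3\sum_{i\ge1}\ell_i+2w_1\le\Delta/(8\eta)$, which gives Assumption~\ref{a3}.

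Now let $x$ be feasible, so that $\chi_k\ge1/2$, and suppose that $x$ is outside the set in the statement. Then $\nabla\chi_k^\top e\ge0$ for some $e\in\{e_1,e_2\}$. In the four cases, $e$ is the direction of $z_1$, $z_k$, $z_{j+1}$ and $z_j$, respectively. By \eqref{eq:theta}, for any $\|u\|\le1$,
\[
\theta(x)\ge8\eta\min\big\{u^{(1)}+u^{(2)},\ 2\chi_k-1+2\nabla\chi_k^\top u\big\}.
\]
If $\chi_k\ge3/4$, the choice $u=e$ gives $\theta(x)\ge4\eta$. Otherwise $AB\in[1/4,3/4]$, so one factor, say $A$, is at most $7/8$. By \eqref{eq:S}, $\|\nabla\chi_k\|\ge6A(1-A)B/w_1\ge3/(16w_1)\ge1$. The choice $u=\frac34e+\frac14\nabla\chi_k/\|\nabla\chi_k\|$ then gives $\theta(x)\ge8\eta\min\{(3-\sqrt2)/4,\,1/2\}>2\eta$. \hfill$\blacksquare$

\medskip
The next lemma says that an algorithm which is fast on $\mathsf P_j$ overshoots the $j$-th turn of $\mathsf P_k$.

\begin{lemma}\label{lem:couple}
Let $1\le j<k$. Suppose that an algorithm has $\mathbb E\,N'\le T_j$ on every realization of $\mathsf P_j$. Then its run on the random problem $\mathsf P_k$ contains an infeasible sample in $H_j\setminus\bigcup_{i=j+1}^kH_i$ with probability at least
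\[
1-T_j\sum_{i=j}^{k-1}\frac{3w_{i+1}}{\ell_i}.
\]
\end{lemma}
\textbf{Proof.} Let $H=\bigcup_{i=j+1}^kH_i$ and $D=H_j\cap\{z_j>p_{j+1}+w_{j+1}\}$. We use three observations.
\begin{itemize}
\item Outside $H$, we have $\chi_j-\chi_k=(I_j-U_j)(U_{j+1}-E_j)$. So the two problems, and their gradients, agree outside the closed set $H\cup D$.
\item On $D\setminus H$, every term of $\chi_k$ vanishes. The later terms are supported in $H$, and $Q_1,\dots,Q_j$ lie in $\{z_j\le p_{j+1}+w_{j+1}\}$. These points are thus infeasible for $\mathsf P_k$.
\item By Lemma~\ref{lem:geom}, every $2\eta$-stationary point of $\mathsf P_j$ lies in $D$, because $3\ell_j>a_j+w_{j+1}$.
\end{itemize}
Run the algorithm on both problems with the same random seed. The run on $\mathsf P_j$, including its value of $N'$, is independent of $(a_i)_{i\ge j}$. Condition on this run and on $a_1,\dots,a_{i-1}$, where $i\ge j$. A given sample then lies in $H_{i+1}$ with probability at most $3w_{i+1}/\ell_i$, since $p_{i+1}=p_{i-1}+a_i$.

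By a union bound, with the stated probability none of the first $N'$ samples on $\mathsf P_j$ lies in $H$. One of them lies in $D$. The two runs receive the same answers before the first sample in $D$, so the run on $\mathsf P_k$ takes this sample too. It lies in $D\setminus H$ and is infeasible. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}\label{app:lower}
\textbf{Proof of Theorem \ref{thm:lower}.} Let $\Gamma=200(192C)^2$ and define
\[
K_1=2^{25}M_0,\quad K_{j+1}=16^j\,\Gamma\,\Phi(K_j),\quad w_j=\sqrt{\frac{200\eta}{K_j}},\quad T_j=C\,n(K_j)\frac{K_j\Delta}{\eta^2}.
\]
Then $w_1\le2^{-9}$ and $w_{j+1}\le w_j/2$, so the widths are admissible. By Lemma~\ref{lem:geom}, $\mathsf P_j\in\mathcal F(K_j)$, and the algorithm has $\mathbb E\,N'\le T_j$ on it. Substitution gives
\[
w_{i+1}=\frac{4^{-i}\eta}{192\,C\,n(K_i)K_i},\qquad \frac{3w_{i+1}}{\ell_i}=\frac{2^{-i-1}}{T_i}.
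\]
As $T_i$ is nondecreasing, the probability in Lemma~\ref{lem:couple} is at least $1-2^{-j}$. The sets $H_j\setminus\bigcup_{i=j+1}^kH_i$ are disjoint for different $j$. Averaged over the random problem $\mathsf P_k$, we therefore have
\[
\mathbb E\,V\ge\sum_{j=1}^{k-1}(1-2^{-j})\ge k-2.
\]
The same bound holds for some realization.

It remains to compare $K_j$ with $M_j$. Let $B_j=16^{j+1}\Gamma$. Since $M_j\ge2^jM_0$, there is an integer $c_0$, depending only on $C$, with $K_1\le M_{1+c_0}/B_1$. If $K_j\le M_{j+c_0}/B_j$, the monotonicity of $n(\cdot)$ gives
\[
K_{j+1}\le\frac{16^j\Gamma}{B_j^2}\,\Phi(M_{j+c_0})=\frac{M_{j+1+c_0}}{B_{j+1}}.
\]
So $K_j\le M_{j+c_0}$ for all $j$. Put $k=k(M)-c_0$ and $c=c_0+2$. If $k\le0$, there is nothing to prove. Otherwise $K_k<M$, so $\mathsf P_k\in\mathcal F(M)$ and $\mathbb E\,V\ge k(M)-c$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Corollary \ref{cor}.} We have $\max\{\overline M,M_0\}\le\Phi(M_0)$. Theorem~\ref{thm:upper}, applied with $\max\{M,M_0\}$, gives $V=0$ and the sample bound. Since $\sigma=0$, every gradient error is at most $\sqrt dM\nu/2\le Mh'/2\le\eta/32$. Hence every recommendation is $\eta$-stationary.

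For the converse, take $w_1=2^{-9}$ and $w_2=\sqrt{200\eta/\overline M}\le2^{-10}$. Then $\mathsf P_1\in\mathcal F(2^{26}\eta)$ and $\mathsf P_2\in\mathcal F(\overline M)$. Let $T_1=\mathbb E\,N'$ on $\mathsf P_1$. Lemma~\ref{lem:couple} gives $1-3T_1w_2/\ell_1\le1/2$, so $T_1\ge\ell_1/(6w_2)=\Omega(\Delta\sqrt{\overline M}/\eta^{3/2})$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
\textbf{Proof of Point 1.} We work on $\mathcal E$ and use facts (i)--(iii) of Appendix~\ref{app:upper}. In the $c$-th call, the radius $r_{c,q}$ falls below a level $\alpha$ within
\begin{equation}\label{eq:q}
1+O\Big(\frac{\sigma^2}{\alpha^2}\ln\frac{e\,mc\,(1+\sigma/\alpha)}{\delta}\Big)
\end{equation}
samples. An iteration makes at most $d+2$ calls with accuracy $\epsilon=\eta^2/(4096\,dG)$. Since $\nu/h'\le G/(4\eta)$, it makes $O(dG/\eta)$ calls with accuracy $\eta/64$. Facts (ii) and (iii) now give the bound on $N$.

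Let $G_1<\dots<G_s$ be the guesses at which alarms occur, where $s\le k(M)$. By (ii), the $j$-th alarm occurs in a call with index $c=O(d(G_j/\eta)^2\Delta/\eta)$. All infeasible samples belong to these $s$ calls. By Point 2 of Proposition~\ref{prop} and \eqref{eq:q} with $\alpha=\eta/32$, the $j$-th of them contains at most
\[
1+O\big(\sigma^2\eta^{-2}[\ln(G_j/\eta)+\Lambda]\big)
\]
infeasible samples. Finally, $G_{j+1}/\eta\ge(G_j/\eta)^2$ and $(G_s/\eta)^2<M/\eta$. Hence $\sum_j\ln(G_j/\eta)\le2\ln(G_s/\eta)\le\ln(M/\eta)$, which proves the bound on $V$. If $M\le M_0^2/\eta$, then $k(M)=0$ and $V=0$.

\textbf{Proof of Point 2.} We use functions of the first coordinate and identify points with that coordinate. Let $x_0=0$ and $\ell=\Delta/(16\eta)$, and draw $a$ uniformly from $[\ell,2\ell]$. For $0<w\le\min\{\ell,1\}$, let $\mathsf P_{a,w}$ be given by
\[
f_0(x)=-8\eta x,\qquad f_1(x)=-8\eta+16\eta\,S\big(1+(x-a)/w\big).
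\]
This problem belongs to $\mathcal F(200\eta/w^2)$. Points above $a$ are infeasible, and all $2\eta$-stationary points lie in $[a-w,a]$.

For large $M$, put
\[
w=M^{-1/(8p)},\quad w'=\sqrt{200\eta/M},\quad T=\big\lfloor(200\eta/w^2)^p\big\rfloor,\quad \bar V=\Big\lfloor\frac{\sigma^2\ln(1/w)}{512\,\eta^2}\Big\rfloor .
\]
Then $Tw'$ is of order $M^{-1/4}$, so $w'\le Tw'\le w$ for large $M$. Let $\mathbb P$ be the joint law of $a$ and the run on $\mathsf P_{a,w'}\in\mathcal F(M)$. This problem agrees with $\mathsf P_{a,w}$ outside $[a-w,a]$. By the hypothesis applied to $\mathsf P_{a,w}$, one of the first $T$ samples lies in $[a-w,a]$ with $\mathbb P$-probability at least $3/4$.

Let $\tau\le T$ be the largest integer such that, among the first $\tau$ sample points, none lies in $[a-w',a]$ and at most $\bar V$ exceed $a$. Each sample point is determined by the seed and the earlier observations. So $\tau$ is a stopping time for the filtration generated by $a$, the seed and the observations. The following events are determined at time $\tau$:
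\begin{align*}
\mathcal A_1&=\{\tau<T\text{ and sample }\tau+1\text{ lies in }[a-w',a]\},\\
\mathcal A_2&=\{\tau=T\text{ and one of the first }T\text{ samples lies in }[a-w,a]\}.
\end{align*}
If $V\le\bar V$ and one of the first $T$ samples lies in $[a-w,a]$, then $\mathcal A_1\cup\mathcal A_2$ occurs.

Let $\mathbb P_0$ be the law obtained by replacing $f_1$ with the constant $-8\eta$. Under $\mathbb P_0$ the run is independent of $a$, so $\mathbb P_0(\mathcal A_1)\le Tw'/\ell\le w/\ell$. On $\mathcal A_2$, the number $a$ is at most $w$ above one of the $\bar V+1$ largest of the first $T$ sample points. So $\mathbb P_0(\mathcal A_2)\le(\bar V+1)w/\ell$.

Up to time $\tau$, the two laws differ only in at most $\bar V$ Gaussian observations, each shifted by $16\eta$. Let $Z_s$ be the likelihood ratio after $s\le\tau$ observations, and let $b_s$ be the number of shifted ones. The stopped process $Z_s^2\exp(-256\,b_s\eta^2/\sigma^2)$ is a $\mathbb P_0$-martingale with mean one. Hence $\mathbb E_0Z_\tau^2\le\exp(256\bar V\eta^2/\sigma^2)\le w^{-1/2}$. By the Cauchy--Schwarz inequality,
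\[
\mathbb P(\mathcal A_1\cup\mathcal A_2)^2\le(\bar V+2)\,w^{1/2}/\ell\longrightarrow0\qquad(M\to\infty).
\]
Thus $\mathbb P(V\ge\bar V+1)\ge3/4-o(1)$, and the same holds for some fixed $a$. Since $\bar V+1\ge\sigma^2\ln M/(4096\,p\,\eta^2)$, the claim follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:global}}\label{app:global}
\textbf{Proof of Point 1.} Redefine $\Phi(G)=4n^2G$. For a guess $G$, let $\rho=\sqrt{\eta/G}/16$ and $h=2\rho/n$, and define $h'$, $\nu$ and $\epsilon$ as in \eqref{eq:par}. Note that $h^2=h'=\eta/(16\Phi(G))$.

An epoch divides $[0,1]^d$ into $\lceil\sqrt d/\rho\rceil^d$ closed cubes of diameter at most $\rho$. It makes $x_0$ the \emph{anchor} of one cube containing it. Each anchor $x$, with cube $Q$, is processed once, as follows.
\begin{enumerate}
\item Compute linear models $\varphi_0,\dots,\varphi_m$ at $x$ by Lines 3--5 of Algorithm~\ref{alg}, with the present parameters. Let $Y=\{y:\varphi_i(y)\le-3\eta/4,\ i\in\mathbb Z_1^m\}$.
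\item For each cube $Q'$ that touches $Q$, meets $Y$ and has no anchor, walk from $x$ to a point of $Q'\cap Y$ in $n$ parts. Make that point the anchor of $Q'$.
\item If $Q\cap Y\ne\emptyset$, walk from $x$ in $n$ parts to a minimizer of $\varphi_0$ on $Q\cap Y$.
\end{enumerate}
A completed epoch recommends the best point found in Step 3 and doubles $G$. A warning ends the epoch and doubles $G$. An alarm ends it and sets $G\gets\Phi(G)$. The first epoch has $G=M_0$.

Every anchor satisfies $f_i\le-3\eta/4+\eta/16\le-\eta/2$ for $i\ge1$. So Lemma~\ref{lem:walk} applies to all walks and gives \eqref{eq:key}. As before, every infeasible sample raises an alarm, and an alarm implies $\Phi(G)<M$. Therefore $M_0(4n^2)^V\le M$, which is the bound on $V$.

Suppose that $G\ge M/2$. Within distance $2\rho$ of an anchor, the model errors are at most $Mh\rho+2M\rho^2\le\eta/32$. So the epoch is completed. If a cube has an anchor, every cube that touches it and meets $\Omega_\eta$ also meets $Y$, and hence receives an anchor. Since $\Omega_\eta$ is connected, all cubes that meet it receive one. In a cube containing a minimizer of $f_0$ over $\Omega_\eta$, Step 3 finds a feasible point whose value exceeds this minimum by at most $\eta/16$.

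The first epoch with $G\ge M/2$ has $G\le M$. An epoch takes $O(d+n)$ samples per cube, and the guesses grow at least geometrically. This gives the bound on $N$.

\textbf{Proof of Point 2.} For a center $y$, a radius $r>0$ and a width $w\le1$, let
\[
\zeta_{y,r,w}(x)=\prod_{l=1}^dS\Big(1+\frac{r-|x^{(l)}-y^{(l)}|}{w}\Big).
\]
This function equals $1$ for $\|x-y\|_\infty\le r$ and $0$ for $\|x-y\|_\infty\ge r+w$. It and its gradient have Lipschitz constants at most $w^{-2}$ times a function of $d$.

Let $b\ge8$ be an integer, chosen below, and let $s_j=b^{-j}/\lceil\sqrt{M_0/\eta}\,\rceil$. Take $x_0=0$. Independently for each $j\ge1$, draw a cube $Q_j$ uniformly from the grid of side $s_j$ in $[0,1]^d$, and draw $r_j$ uniformly from $[s_j/8,s_j/4]$. Let $y_j$ be the center of $Q_j$. The $j$-th obstacle is $\zeta_j=\zeta_{y_j,r_j,s_{j+1}}$, and its support lies in the interior of $Q_j$. Problem $\mathsf G_j$ has
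\[
f_0=0,\qquad f_1=-2\eta+4\eta\sum_{1\le i<j}\zeta_i .
\]
Problem $\mathsf G_j'$ has the same constraint and the objective $-2\eta\,\zeta_{y_j,s_j/16,s_j/16}$. Both belong to $\mathcal F(K_j)$ for $K_j=\gamma\eta/s_j^2\ge M_0$, where $\gamma\ge1$ depends only on $d$. Put $T_j=Cn\gamma^{d/2}s_j^{-d}$ and choose $b=\lceil256\,C\gamma^{d/2}n\rceil$.

With probability at least $1-\sum_{i\ge1}s_i^d\ge7/8$, the cube $Q_j$ is contained in no earlier $Q_i$. In this case $y_j\in\Omega_\eta$ for $\mathsf G_j'$. Indeed, the grids are nested, so the maximal earlier cubes have disjoint interiors. Their boundaries avoid the obstacles and are connected, because $d\ge2$. The segment from $0$ to $y_j$ can be rerouted along them.

Every $\eta$-optimal point of $\mathsf G_j'$ then satisfies $\|x-y_j\|_\infty\le s_j/8$, and $\mathsf G'_j$ agrees with $\mathsf G_j$ outside this set. By Markov's inequality, one of the first $4T_j$ samples on $\mathsf G_j$ lies in this set, and hence in $\{\zeta_j=1\}$, with probability at least $(7/8)(3/4)=21/32$.

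The run on $\mathsf G_j$ is independent of $(Q_i,r_i)_{i\ge j}$. A given sample lies in $\{0<\zeta_j<1\}$ with probability at most $8s_j^d/b$. It lies in the support of a later obstacle with probability at most $\sum_{i>j}s_i^d\le2s_j^d/b$. The probability that either happens within $4T_j$ samples is at most $40\,T_js_j^d/b\le5/32$.

Fix $k>j$ and couple the runs on $\mathsf G_j$ and $\mathsf G_k$ through the seed. With probability at least $1/2$, they coincide up to a sample at which $\zeta_j=1$ and all later obstacles vanish. This sample is infeasible for $\mathsf G_k$, and different $j$ give different samples. Hence $\mathbb E\,V\ge(k-1)/2$ for some realization of $\mathsf G_k$.

Finally, $K_k\le4\gamma M_0b^{2k}$. Take $k=\lfloor\ln(M/(4\gamma M_0))/(2\ln b)\rfloor$. If $k\ge1$, then $\mathsf G_k\in\mathcal F(M)$. Otherwise the bound $(k-1)/2$ is negative and holds trivially. Since $\ln b/\ln(2n)$ is bounded in terms of $C$ and $d$, the claim follows. \hfill$\blacksquare$

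\end{document}
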